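# DIMENSION-FREE LOGARITHMIC EFFICIENCY OF THE GIBBS SAMPLER FOR MONOTONE CONVEX RARE EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gibbs sampler is a standard tool for simulating a random vector conditionally on a rare event, yet little is known about how it slows down as the event becomes rarer. We determine the worst-case slowdown for convex increasing events. If the $d$ inputs are independent with log-concave densities and the event has probability $\ell$, then the random-scan Gibbs sampler has relaxation time $\mathcal O(d\ln^2(e/\ell))$. For independent normal inputs the bound is $\mathcal O(d\ln(e/\ell))$. The constants are absolute, both orders are attained, and none of convexity, monotonicity and log-concavity can be dropped. We deduce a mixing bound from each starting point and, given suitable intermediate levels, an estimator of $\ell$ whose number of Gibbs updates is linear in $d$ and polylogarithmic in $1/\ell$. For correlated normal inputs with covariance condition number $\kappa$, the relaxation time on such events is $\mathcal O(d\kappa\ln(e\kappa/\ell))$.

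## 1 INTRODUCTION

A basic property of a random vector $X\in\mathbb R^d$ with independent components is the Efron–Stein inequality
$$\operatorname{Var}u(X)\le\sum_{i=1}^d\mathbb E\operatorname{Var}\big(u(X)\mid X_j,\ j\ne i\big).\tag{1}$$
It says that the Gibbs sampler, which resamples one random coordinate at a time, relaxes in a single *sweep* of $d$ updates. In rare-event simulation the target is instead the conditional law
$$\pi=\mathbb P(X\in\cdot\mid X\in K),\qquad \ell=\mathbb P(X\in K),\tag{2}$$
where $\ell$ is very small. Coordinate-wise samplers for (2) drive subset simulation (Au and Beck 2001) and generalized splitting (Botev and Kroese 2012). One would therefore like to know how much of (1) survives the conditioning.

A criterion was proposed by (Botev, Mackinlay, and Chen 2017). They call a sampler *logarithmically efficient* if its mixing time is polynomial in the rarity parameter $\gamma$. They verify this for an independence sampler on the multivariate normal tail, and leave the Gibbs and random-walk samplers open. For thresholds proportional to $\gamma$, their bound has order $\gamma^{d_1}$, where $d_1$ is the number of active constraints. The degree of the polynomial can thus be as large as the dimension.

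The theory developed since then does not settle the question for (2). Sharp bounds are known for smooth, strongly log-concave targets (Ascolani, Lavenant, and Zanella 2024); see also (Goyal, Deligiannidis, and Kantas 2025). A hard constraint that couples the coordinates violates that smoothness. For the uniform law on a convex body containing a unit ball, (Kook and Vempala 2026) bound the relaxation time by $\mathcal O(d^3)$ times the Poincaré constant.

Two other lines of work are closer to ours. The first concerns increasing subsets of the discrete cube (Ding and Mossel 2014). There the relaxation time is $\mathcal O(d/\ell)$ (Fei and Ferreira Pinto 2025; Chang, Sun, and Yu 2025), and (Chen 2026) bounds the mixing time by the same quantity up to logarithms. These bounds are linear in $d$, but their dependence on $\ell$ is that of crude Monte Carlo. The second shows that conditioning a log-concave law on a convex set costs a factor $\mathcal O(\ln^2(e/\ell))$ in the Poincaré inequality for the gradient (Milman 2012). This governs the reflected diffusion, and its analogue for the Gibbs sampler is false (Proposition 1).

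We prove that convexity and monotonicity together give linear dependence on $d$ and polylogarithmic dependence on $\ell$. If the $X_i$ are independent with log-concave densities and $K$ is convex and increasing, then for all $u\in L^2(\pi)$,
$$\operatorname{Var}_\pi u\le C\ln^\beta(e/\ell)\sum_{i=1}^d\mathbb E_\pi\operatorname{Var}_\pi(u\mid X_j,\ j\neq i),\tag{3}$$
with $\beta=2$ in general and $\beta=1$ for normal inputs. (Throughout, $C$ and $c$ are positive absolute constants whose values may change.) Both exponents are optimal. The inequality is not asymptotic, and the event enters it only through its probability. It requires no smooth boundary, inscribed ball or bound on the number of constraints.

As in (Fei and Ferreira Pinto 2025), we first show that a slowly relaxing function is close both to an increasing and to a decreasing function. The main new step is an isoperimetric inequality that limits how well two such functions can agree on a rare convex event.

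Section 2 fixes the setting and gives the monotone approximation, and Section 3 proves the isoperimetric inequality. Section 4 establishes (3), its optimality, and its consequences for mixing and estimation. Examples follow in Section 5, and Section 6 treats correlated normal inputs.

## 2 THE GIBBS SAMPLER AND MONOTONE APPROXIMATION

Inequalities between vectors are coordinate-wise, and "increasing" is meant in the weak sense.

**Assumption 1 (Log-Concave Inputs)** The law $\nu=\nu_1\otimes\cdots\otimes\nu_d$ of $X$ has density $f(x)=\prod_if_i(x_i)$. Each $f_i$ is log-concave, positive on an open interval $\mathcal X_i$, and zero elsewhere. We put $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 2 (Convex Increasing Event)** The Borel set $K\subseteq\mathcal X$ is convex, $\ell=\nu(K)>0$, and $x\in K$, $x\le y\in\mathcal X$ imply $y\in K$.

By changing signs, this covers events that increase in some coordinates and decrease in the others. We write
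$$L=\ln(e/\ell)\ge1,$$
and take $\beta=1$ if all the $f_i$ are normal densities and $\beta=2$ otherwise.

**Algorithm 1: Random-scan Gibbs sampler for (2).**

**Require:** a state $x\in K$ and a number of updates $n$. Repeat $n$ times:

1. Draw $i$ uniformly from $\{1,\dots,d\}$.
2. Compute $a=\inf\{t:(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d)\in K\}$.
3. Replace $x_i$ by a draw from $f_i$ truncated to $(a,\infty)$.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and let $E_i$ be conditional expectation under $\pi$ given all coordinates except the $i$-th. The transition operator $P=d^{-1}\sum_iE_i$ is self-adjoint and positive semidefinite. Its relaxation time, the reciprocal of the spectral gap, is
$$t_{\rm rel}=d\,\sup_u\frac{\operatorname{Var}_\pi u}{\mathcal E(u)},\qquad \mathcal E(u)=\sum_i\|u-E_iu\|^2 .$$
The $i$-th term of $\mathcal E(u)$ is half the mean squared change of $u$ in a stationary update of coordinate $i$. Hence composing $u$ with a 1-Lipschitz function does not increase $\mathcal E$, and $\mathcal E(u^+)+\mathcal E(u^-)\le\mathcal E(u)$, where $u^\pm=\max(\pm u,0)$.

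The next lemma adapts the directed Poincaré inequalities of (Ferreira Pinto 2024) and (Fei and Ferreira Pinto 2025). The use of a gradient flow is their idea.

**Lemma 1 (Monotone Approximation)** Under Assumptions 1 and 2, let $u$ be bounded and $\eta>\sqrt{\mathcal E(u)}$. There are bounded Borel functions $g,h$ on $\mathcal X$, with $g$ increasing and $h$ decreasing, such that $\|u-g\|\le\eta$ and $\|u-h\|\le\eta$.

*Proof.* Consider first a finite grid with a positive product measure, and denote its $L^2$ norm by $|\cdot|$. Let $\mathcal C_i$ be the cone of functions increasing in coordinate $i$. We claim that
$$\operatorname{dist}\Big(w,\bigcap_i\mathcal C_i\Big)^2\le\sum_i\operatorname{dist}(w,\mathcal C_i)^2.\tag{4}$$
Let $\Pi_i$ be the projection onto $\mathcal C_i$ and $r_i=w-\Pi_iw$. The function $q_i(w)=|r_i|^2/2$ is convex and has the Lipschitz gradient $r_i$.

On every line parallel to axis $j$, $\Pi_j$ performs the same isotonic regression. Its value at position $k$ is $\max_{a\le k}\min_{b\ge k}$ of the weighted average over $[a,b]$, so it preserves the pointwise order of functions. Thus $\Pi_j\mathcal C_i\subseteq\mathcal C_i$, and
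$$\operatorname{dist}(\Pi_jw,\mathcal C_i)\le|\Pi_jw-\Pi_j\Pi_iw|\le|r_i|.$$
With convexity this gives $q_i(w)\ge q_i(w-r_j)\ge q_i(w)-\langle r_i,r_j\rangle$. Hence $\langle r_i,r_j\rangle\ge0$, and $q=\sum_iq_i$ satisfies $|\nabla q|^2\ge2q$.

Along the flow $\dot w=-\nabla q(w)$ we therefore have $\dot q\le-2q$ and, while $q>0$, $\frac{\mathrm d}{\mathrm dt}\sqrt{2q}\le-|\dot w|$. The flow converges to a point of $\bigcap_i\mathcal C_i$, and its length is at most the initial value of $\sqrt{2q}$. This proves (4).

Now add a constant to make $u\ge0$, and extend $u$ and each $E_iu$ by zero outside $K$. Since $K$ is increasing, the extension of $E_iu$ is increasing in coordinate $i$. Split each $\mathcal X_i$ into $2^n$ intervals of equal probability, and let $u_n$ be the average of $u$ over the resulting cells. Averaging contracts $L^2(\nu)$ and preserves monotonicity in any given coordinate. So (4) yields an increasing step function $g_n$ with $\int(u_n-g_n)^2\,\mathrm d\nu\le\ell\,\mathcal E(u)$. Since $u_n\to u$ in $L^2(\nu)$ and $\pi\le\nu/\ell$, we can take $g=g_n$ for large $n$. Applying this to $-u$ gives $h$. □

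## 3 ISOPERIMETRY OF MONOTONE SETS

We now show that an increasing set and a decreasing set cannot nearly coincide inside $K$, unless they fill almost all of it.

**Theorem 1 (Monotone Isoperimetry)** Suppose Assumptions 1 and 2 hold. Let $U$ be an increasing and $D$ a decreasing Borel subset of $\mathcal X$, with $\delta=\pi(U\cap D)\in(0,3/4]$. Then
$$\delta\le C\Big(1+\frac L{\ln(1/\delta)}\Big)^{\beta/2}\pi(U\triangle D).$$

The proof transports $U\cap D$ onto $K$ along straight lines, in small steps. Each step makes its upward moves first and its downward moves afterwards. Such a path stays in $K$ and cannot leave $U\cap D$ without visiting $U\triangle D$. The task is to bound how much the upward moves compress the measure.

*Proof.* The boundary of $K$ is null and its interior is increasing, so we may assume that $K$ is open. Put $A=U\cap D\cap K$, $\mu=\pi(\cdot\mid A)$ and $s=\ln(1/\delta)>1/4$.

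*Step 1: triangular maps.* Write $x_{<i}=(x_1,\dots,x_{i-1})$. Consider a Borel set $\Omega\subseteq\mathcal X$ defined by requiring each $x_i$ to lie in an open interval that depends on $x_{<i}$. Call a Borel map $\Psi:\Omega\to\mathcal X$ *triangular* if each $\Psi_i$ depends only on $x_1,\dots,x_i$ and is increasing and locally absolutely continuous in $x_i$. Put
$$J_\Psi(x)=\frac{f(\Psi(x))}{f(x)}\prod_i\partial_i\Psi_i(x).$$
One-dimensional substitution in $x_d$, then in $x_{d-1}$, and so on, gives $\int_\Omega\mathbb I\{\Psi\in B\}J_\Psi\,\mathrm d\nu\le\nu(B)$ for Borel $B$. If $\mu(\Omega)=1$, it follows from $\mu\le\nu/(\ell\delta)$ that
$$\mathbb E_\mu J_\Psi\le\frac1{\ell\delta},\tag{5}$$
$$\mathbb E_\mu\big[\mathbb I\{\Psi\in B\}J_\Psi\big]\le\frac{\pi(B)}\delta\qquad\text{if }\Psi(\Omega)\subseteq K.\tag{6}$$

Let $\hat\pi_i(\cdot\mid x_{<i})$ and $\hat\mu_i(\cdot\mid x_{<i})$ be the conditional distribution functions of the $i$-th coordinate under $\pi$ and $\mu$. Where the marginal density of $\mu$ at $x_{<i}$ vanishes, set $\hat\mu_i=\hat\pi_i$. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence the density of $\hat\pi_i$ is positive and continuous on an open interval, and $\hat\pi_i^{-1}$ is $C^1$ on $(0,1)$.

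On $\Omega=\{x\in K:0<\hat\mu_i(x_i\mid x_{<i})<1\text{ for all }i\}$, which has full $\mu$-measure, define the map of (Knothe 1957) recursively by
$$S_i(x)=\hat\pi_i^{-1}\big(\hat\mu_i(x_i\mid x_{<i})\,\big|\,S_{<i}(x)\big).$$
It is triangular and takes values in $K$. The derivative $\lambda_i=\partial_iS_i$ is almost everywhere the ratio of the two conditional densities. Therefore $\lambda_i>0$ and $J_S=1/\delta$, $\mu$-almost surely.

*Step 2: separating upward and downward motion.* Let $v=S(x)-x$. For $a,b\in[0,1]$ define
$$\Psi_{a,b}(x)=x+av^+-bv^-,\qquad J_{a,b}=J_{\Psi_{a,b}}.$$
The $i$-th coordinate of $\Psi_{a,b}$ is an increasing Lipschitz function of $(x_i,S_i)$, so the map is triangular. Convexity gives $\Psi_{b,b}\in K$, and monotonicity then gives $\Psi_{a,b}\in K$ for $a\ge b$.

For $\mu$-almost every $x$, the functions
$$\psi_i(t)=\ln\big(1+t(\lambda_i-1)\big)+\ln f_i(x_i+tv_i)-\ln f_i(x_i)$$
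are finite and concave on $[0,1]$, and vanish at $0$. Put $F=\sum_{v_i>0}\psi_i$ and $G=\sum_{v_i\le0}\psi_i$. Since $\lambda_i=1$ almost everywhere on $\{v_i=0\}$, we obtain
$$\ln J_{a,b}=F(a)+G(b),\qquad F(1)+G(1)=s,\qquad J_{t,t}\ge e^{ts}\ge1,\tag{7}$$
where the last relation uses concavity.

Let $F'$ denote the right derivative. We claim that
$$\mu\big(F'(1/2)\ge-\Gamma\big)\ge19/20,\tag{8}$$
with $\Gamma=6L$ in general and with $\Gamma=C\sqrt{s(s+L)}$ for normal inputs.

For the general case, concavity and (7) give
$$F'(1/2)\ge2\big(F(1)-F(1/2)\big)=2\big(s-\ln J_{1/2,1}\big).$$
The map $\Psi_{1/2,1}$ may leave $K$, but (5) still applies. By Markov's inequality, $\ln J_{1/2,1}\le s+\ln(20/\ell)\le s+3L$ with probability at least $19/20$. This gives (8).

*Step 3: proof of (8) for normal inputs.* Standardize the inputs, and let $\phi,\Phi$ be the standard normal density and distribution function. With $b_i=2(\lambda_i-1)/(\lambda_i+1)\in[-2,2]$, we have
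$$\frac{1+\lambda_i}{2\sqrt{\lambda_i}}=\Big(1-\frac{b_i^2}4\Big)^{-1/2}\ge e^{b_i^2/8},\qquad\frac{\phi(x_i+v_i/2)}{\sqrt{\phi(x_i)\phi(x_i+v_i)}}=e^{v_i^2/8}.\tag{9}$$
Thus $H^2=\sum_i(v_i^2+b_i^2)$ satisfies $J_{1/2,1/2}\ge\sqrt{J_S}\,e^{H^2/8}$, and (6) gives
$$\mathbb E_\mu e^{H^2/8}\le e^s.\tag{10}$$

Next define a triangular map $\xi$ on $K$ by $\xi_i(z)=\Phi^{-1}(\hat\pi_i(z_i\mid z_{<i}))$. It has $J_\xi=1/\ell$. By Prékopa's theorem, the density of $\hat\pi_i$ is $\phi$ times a log-concave function. The increasing map that carries the standard normal law to such a law is 1-Lipschitz (Caffarelli 2000). Hence $\sigma_i=1/\partial_i\xi_i\in(0,1]$. Put
$$R(z)^2=\sum_i\big[(z_i-\xi_i)^2+(1-\sigma_i)^2\big].$$
Apply (9) to $\xi$ in place of $S$, noting that $2(1-\sigma_i)/(1+\sigma_i)\ge1-\sigma_i$. The map $z\mapsto(z+\xi(z))/2$ then has $J\ge\ell^{-1/2}e^{R^2/8}$. Since $\int_KJ\,\mathrm d\nu\le1$, we get $\mathbb E_\pi e^{R^2/8}\le\ell^{-1/2}$.

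From now on, evaluate $\xi,\sigma,R$ at $z=x+v/2$. By (6) and (7), the law of $z$ under $\mu$ is at most $\pi/\delta$. Therefore
$$\mathbb E_\mu e^{R^2/8}\le e^{s+L}.\tag{11}$$

Finally consider $\Xi(x)=\xi(z)-v^+/4$. Its $i$-th coordinate is locally absolutely continuous in $x_i$, and almost everywhere
$$\partial_i\Xi_i=\frac{1+\lambda_i}{2\sigma_i}\Big(1-\frac{\sigma_ib_i}4\,\mathbb I\{v_i>0\}\Big)>0.$$
So $\Xi$ is triangular. Put $W=\sum_{v_i>0}(\xi_iv_i-\sigma_ib_i)$. Using $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$, we find
$$J_\Xi=\frac{J_{1/2,1/2}}\ell\prod_{v_i>0}\Big(1-\frac{\sigma_ib_i}4\Big)e^{\xi_iv_i/4-v_i^2/32}\ge\frac1\ell\,e^{W/4-H^2/16}.$$
The factor $1/\ell$ cancels the one in (5), which leaves
$$\mathbb E_\mu e^{W/4-H^2/16}\le e^s.\tag{12}$$

Apply Markov's inequality to (10)–(12), and recall that $s>1/4$. With probability at least $19/20$ we have $H^2\le Cs$, $R^2\le C(s+L)$ and $W\le Cs$. On this event the Cauchy–Schwarz inequality gives
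$$\begin{aligned}-F'(1/2)=\sum_{v_i>0}(z_iv_i-b_i)&=W+\sum_{v_i>0}\big[(z_i-\xi_i)v_i-(1-\sigma_i)b_i\big]\\&\le W+RH\le C\sqrt{s(s+L)}.\end{aligned}$$

*Step 4: leaving $A$.* Let $\tau=1/(8s)<1/2$, $n=\lceil\tau\Gamma\rceil$ and $t_k=k\tau/n$. By (6) and (7),
$$\mu(\Psi_{\tau,\tau}\in A)\le e^{-1/8}<9/10.$$
So, by (8), the set $A'$ of $x\in A\cap\Omega$ with $F'(1/2)\ge-\Gamma$ and $\Psi_{\tau,\tau}(x)\notin A$ has $\mu(A')\ge1/20$. On $A'$, concavity gives $F(t_{k+1})-F(t_k)\ge-\Gamma\tau/n\ge-1$. Hence $J_{t_{k+1},t_k}\ge1/e$ there, for all $k<n$.

For each $x\in A'$ there is a $k<n$ such that $\Psi_{t_k,t_k}(x)\in A$ and $y=\Psi_{t_{k+1},t_{k+1}}(x)\in K\setminus A$. The point $y'=\Psi_{t_{k+1},t_k}(x)$ dominates both, so $y'\in U$. If $y'\notin D$, then $y'\in U\triangle D$. If $y'\in D$, then $y\in D$, and so $y\in U\triangle D$.

Apply (6) with $B=U\triangle D$ to the maps $\Psi_{t_{k+1},t_{k+1}}$ and $\Psi_{t_{k+1},t_k}$, and sum over $k$. This gives
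$$\frac1{20}\le\mu(A')\le n(1+e)\,\frac{\pi(U\triangle D)}\delta.$$
Since $n\le1+\Gamma/(8s)\le C(1+L/s)^{\beta/2}$, the theorem follows. □

## 4 LOGARITHMIC EFFICIENCY OF THE GIBBS SAMPLER

Let $T(x,\epsilon)$ be the least number of updates after which Algorithm 1, started at $x$, is within total variation distance $\epsilon$ of $\pi$. Put
$$M(x)=\frac{\ell}{\prod_i\mathbb P(X_i\ge x_i)}\ge1.$$

**Theorem 2 (Dimension-Free Logarithmic Efficiency)** Suppose Assumptions 1 and 2 hold, and let $\beta=1$ for normal inputs and $\beta=2$ otherwise.

(a) If $u\ge0$, $u\in L^2(\pi)$ and $\pi(u>0)\le\delta\le1/2$, then $\|u\|^2\le C\big(1+L/\ln(1/\delta)\big)^\beta\mathcal E(u)$.

(b) Inequality (3) holds, that is, $t_{\rm rel}\le C\,d\,L^\beta$.

(c) For every $x\in K$ and $\epsilon\in(0,1)$,
$$T(x,\epsilon)\le C\,d\,\big[\ln(dM(x))+L^\beta\ln(2L/\epsilon)\big].$$

*Proof.* (a) By truncation we may assume that $u$ is bounded. Take $\eta,g,h$ as in Lemma 1. Passing to positive parts, assume $g,h\ge0$. Put $w=\min(g,h)$, so that $\|u-w\|^2\le2\eta^2$.

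Fix $t>0$. If $\pi(w>t)\le\sqrt\delta<3/4$, apply Theorem 1 to $\{g>t\}$ and $\{h>t\}$. Otherwise $\pi(w>t,\,u=0)\ge(1-\sqrt\delta)\,\pi(w>t)\ge\pi(w>t)/4$. In both cases
$$\pi(w>t)\le\omega\,\pi\big(\{g>t\}\triangle\{h>t\}\big)+4\pi(w>t,\,u=0),$$
where $\omega=C(1+L/\ln(1/\delta))^{\beta/2}\ge1$. Multiply by $2t$ and integrate:
$$\|w\|^2\le\omega\,\mathbb E_\pi|g^2-h^2|+4\eta^2\le\omega\|g-h\|\,\|g+h\|+4\eta^2\le4\omega\eta(\|u\|+\eta)+4\eta^2.$$
Therefore $\|u\|^2\le2\|w\|^2+4\eta^2\le8\omega\eta\|u\|+20\omega^2\eta^2$, which implies $\|u\|\le10\omega\eta$. Now let $\eta\downarrow\sqrt{\mathcal E(u)}$.

(b) Subtract a median from $u$, apply (a) with $\delta=1/2$ to $u^+$ and $u^-$, and add.

(c) Condition on the sequence of chosen indices, and let $\mathcal I$ be the set of coordinates updated so far. We claim that the joint density of these coordinates with respect to $\bigotimes_{i\in\mathcal I}\nu_i$ is at most $\prod_{i\in\mathcal I}\mathbb P(X_i\ge x_i)^{-1}$.

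Indeed, the first update of coordinate $i$ draws from $\nu_i$ conditioned on an interval that contains $[x_i,\infty)\cap\mathcal X_i$, which contributes the stated factor. A repeated update leaves invariant the restriction of $\bigotimes_{i\in\mathcal I}\nu_i$ to the current section of $K$, so it preserves the bound.

After $\lceil d\ln(2d/\epsilon)\rceil$ updates, all indices have been chosen with probability at least $1-\epsilon/2$. Given this event, the state has a density at most $M(x)$ with respect to $\pi$.

Let $u$ be this density at a later time, and let $V=\operatorname{Var}_\pi u\le M(x)$. Since $P^2\preceq P$, one update reduces $V$ by at least $\mathcal E(u)/d$. We use the spectral profile argument of (Goel, Montenegro, and Tetali 2006). If $V\ge8$, the function $(u-V/4)^+$ is positive with probability at most $4/V$, and its squared norm is at least $\|u\|^2-V/2\ge V/2$. So (a) gives
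$$\mathcal E(u)\ge cV\big(1+L/\ln(V/4)\big)^{-\beta}.$$
Hence $V$ spends at most $Cd(1+L/j)^\beta$ updates in $(4e^j,4e^{j+1}]$, for each integer $1\le j\le\ln M(x)$. The terms with $j>L$ sum to at most $Cd\ln M(x)$, and the others to at most $CdL^\beta\ln(2L)$. By (b), a further $CdL^\beta\ln(2/\epsilon)$ updates bring $V$ from $4e$ to $\epsilon^2$. The conditional total variation distance is then at most $\epsilon/2$. □

Consider now a family of events $K(\gamma)$ and starting points $x(\gamma)$ for which $L$ and $\ln M$ grow polynomially in $\gamma$. Part (c) shows that the Gibbs sampler is logarithmically efficient in the sense of (Botev, Mackinlay, and Chen 2017). For standard normal inputs, $\ln M(x)\le C(d+\sum_ix_i^2)$. If $L$ and $\sum_ix_i^2$ are $\mathcal O(\gamma^2)$, then for fixed $\epsilon$,
$$T=\mathcal O(d^2+d\gamma^2\ln\gamma),$$
whatever the number of active constraints.

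**Proposition 1 (Optimality)** Let $d\ge4$. Each of the following occurs for a family of events with $\ell\downarrow0$.

(a) Assumptions 1 and 2 hold with exponential inputs, and $t_{\rm rel}\ge c\,dL^2$.

(b) The event is convex and increasing, $X$ is normal with covariance of any prescribed condition number $\kappa\ge1$, and $t_{\rm rel}\ge c\,d\kappa L$. For $\kappa=1$ the inputs are independent.

(c) Any chosen one of monotonicity, convexity and log-concavity fails, the other hypotheses hold, and $t_{\rm rel}\ge c\,d/\ell$.

*Proof.* We exhibit test functions, and take $\gamma$ large.

(a) Take unit exponentials, $K=\{x_1+x_2\ge\gamma\}$ and $u=x_1-x_2$. Then $L\le1+\gamma$ and $\mathcal E(u)=2$. Given $x_1+x_2=y$, $u$ is uniform on $(-y,y)$, so $\operatorname{Var}_\pi u\ge\gamma^2/3$.

(b) Keep $K$ and $u$. Let $X_1+X_2$, $X_1-X_2$, $X_3,\dots,X_d$ be independent centered normals with variances $2,2\kappa,1,\dots,1$. Then $\operatorname{Var}_\pi u=2\kappa$ and $L\le C\gamma^2$. An update changes $u$ and $x_1+x_2$ by the same absolute amount, so $\mathcal E(u)\le2\mathbb E_\pi(X_1+X_2-\gamma)^2\le C/\gamma^2$.

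(c) For monotonicity, take standard normals, $K=\{|x_1+x_2|\le1/\gamma\}$ and the same $u$. Then $\operatorname{Var}_\pi u=2$ and $\mathcal E(u)\le2/\gamma^2\le C\ell^2$.

For convexity, take standard normals and $K=B_1\cup B_2$, where $B_1=\{x_1,x_2\ge\gamma\}$ and $B_2=\{x_3,x_4\ge\gamma\}$. An update changes the indicator of $B_1$ only if it starts or ends in $B_1\cap B_2$, and $\pi(B_1\cap B_2)\le\ell$.

For log-concavity, take $\mathbb P(X_i>t)=1/t$ for $t\ge1$, and $K=\{x_1+x_2\ge\gamma\}$. An update changes the indicator of $\{x_1>x_2\}$ only if it starts or ends in $\{x_1,x_2\ge\gamma/2\}$, a set of $\pi$-measure at most $4\ell$.

In the last two cases the indicator has variance tending to $1/4$ and $\mathcal E\le C\ell$. □

We next insert Theorem 2 into the usual product estimator of $\ell$.

**Corollary 1 (Estimation at Linear Cost in the Dimension)** Suppose Assumptions 1 and 2 hold, and that we are given convex increasing sets $\mathcal X=K_0\supseteq\cdots\supseteq K_m=K$ with $\rho_j=\nu(K_{j+1})/\nu(K_j)\ge1/4$. For $\epsilon\in(0,1)$, one can compute $\hat\ell$ with $\mathbb P(|\hat\ell/\ell-1|\le\epsilon)\ge3/4$ using at most
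$$C\,d\,m^{\beta+2}\big(\epsilon^{-2}+\ln(2m)\big)$$
Gibbs updates.

*Proof.* Let $\pi_j=\nu(\cdot\mid K_j)$, with Gibbs operator $P_j$. Since $\nu(K_j)\ge4^{-m}$, all the relaxation times are at most $r=\lceil Cdm^\beta\rceil$.

Start from a draw from $\pi_j$ and inspect the chain $k$ times, $r$ updates apart. For $u$ vanishing on $K_{j+1}$ we have $(\mathbb E_{\pi_j}u)^2\le\frac34\mathbb E_{\pi_j}u^2$, and hence $\mathbb E_{\pi_j}[uP_j^ru]\le0.85\,\mathbb E_{\pi_j}u^2$. So all inspections miss $K_{j+1}$ with probability at most $0.85^{k-1}$. The first inspected state in $K_{j+1}$ has a sub-probability law bounded by $k\pi_{j+1}$. Running $P_{j+1}$ from it for $kr$ updates gives a draw from $\pi_{j+1}$, with total error at most $Ce^{-ck}$ in total variation.

Take $k=\lceil C\ln(2m)\rceil$ and climb from $K_0$ separately for each level. At cost $Cm^2kr$ we obtain $m$ states whose joint law is within $1/8$ of $\bigotimes_{j<m}\pi_j$. From the $j$-th state run $P_j$ for $n=\lceil Crm/\epsilon^2\rceil$ updates, and let $\hat\rho_j$ be the fraction of time spent in $K_{j+1}$.

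With exact starting laws, the $\hat\rho_j$ are independent and unbiased, with relative variance at most $2r/(n\rho_j)\le8r/n$. Then $\hat\ell=\prod_j\hat\rho_j$ has relative variance at most $e^{8rm/n}-1\le\epsilon^2/8$. Chebyshev's inequality completes the proof. □

Levels with $m\le L$ always exist. Indeed, the sets $\{x\in\mathcal X:x+t\mathbf 1\in K+\mathbb R_+^d\}$, $t\ge0$, are convex and increasing, and their probability rises continuously from $\ell$ to $1$. With such levels and fixed $\epsilon$, the cost is $\mathcal O(dL^{\beta+2}\ln(2L))$. We have not counted the cost of locating them, which is usually done by a pilot run.

## 5 EXAMPLES: BARRIER OPTIONS AND STOCHASTIC NETWORKS

Let $Y=AZ$, where $Z$ is standard normal and the matrix $A$ has nonnegative entries. Every convex increasing event for $Y$, including the tail $\{Y\ge l\}$, is convex and increasing in $Z$. Gibbs sampling of $Z$ therefore relaxes in $\mathcal O(L)$ sweeps, however ill-conditioned the covariance $AA^\top$ may be.

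The down-and-out option of (Botev, Mackinlay, and Chen 2017) has this form. In terms of the standardized Brownian increments between the monitoring dates $0=t_0<\cdots<t_d$, the option pays when
$$\sum_{j\le k}\sqrt{t_j-t_{j-1}}\,Z_j\ge l_k,\qquad k=1,\dots,d.$$
Their example has $d=264$ and $\ell\approx1.88\times10^{-6}$, so $L\approx14$. More generally, if the initial price is strictly above the barrier, then $\ell$ is at least the positive payoff probability under continuous monitoring. The relaxation time in sweeps then stays bounded as the monitoring grid is refined.

In a network, the length of the shortest path and the value of the maximum flow are minima of linear forms with nonnegative coefficients in the edge variables. The event that either exceeds $\gamma$ is thus convex and increasing. With independent log-concave edge variables, such as exponential or uniform ones, the sampler relaxes in $\mathcal O(L^2)$ sweeps on every graph.

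## 6 EXTENSION TO CORRELATED NORMAL INPUTS

For a general covariance matrix we work in the original coordinates. The Gibbs sampler draws from the full conditionals of $\pi$, and $\mathcal E$ and $t_{\rm rel}$ are defined as before.

We use the following case of (Chen, Chewi, Salim, and Wibisono 2022, Theorem 3). Let $X$ have an $\alpha$-strongly log-concave density on $\mathbb R^d$, let $Z'$ be an independent standard normal vector, and put $Qu=\mathbb E\big[\mathbb E[u(X)\mid X+Z']\mid X\big]$. Then, for $u\ge0$ with $\mathbb Eu=1$,
$$\ln\mathbb E(Qu)^2\le(1+\alpha)^{-1}\ln\mathbb Eu^2.$$
If $\mathbb P(u>0)\le\delta$, then $\mathbb Eu^2\ge1/\delta$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\big(\mathbb E[u\mid X+Z']\big)^2=\mathbb E[uQu]\le\delta^{\alpha/(2+2\alpha)}\,\mathbb Eu^2.\tag{13}$$
By homogeneity, (13) does not require $\mathbb Eu=1$. For bounded $u$ it persists when the density is restricted to a convex set $K$: multiply the density by $e^{-n\operatorname{dist}(x,K)^2}$, normalize, and let $n\to\infty$.

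**Theorem 3 (Correlated Normal Inputs)** Let $X$ be normal with nonsingular covariance $\Sigma$ of condition number $\kappa$. If $K\subseteq\mathbb R^d$ is convex and increasing, with probability $\ell>0$, then
$$t_{\rm rel}\le C\,d\,\kappa\ln(e\kappa/\ell).$$

*Proof.* Translate and scale so that $X$ is centered and $2I\preceq\Sigma\preceq2\kappa I$. Write $X=Y+Z$ with independent $Y\sim\mathsf N(0,\Sigma-I)$ and $Z\sim\mathsf N(0,I)$. Below, $\mathbb P$ and $\mathbb E$ refer to the joint law conditioned on $X\in K$.

Given $Y=y$, the law $\pi_y$ of $X$ is $\mathsf N(y,I)$ conditioned on $K$. Theorem 2 applies to it with $\beta=1$. Denote the corresponding quantities by $L_y$ and $\mathcal E_y$. Bayes' formula gives $\mathbb Ee^{L_Y}=e^L$, and extra conditioning reduces expected variance. Hence
$$\mathbb P(L_Y>L+t)\le e^{-t},\qquad\mathbb E\,\mathcal E_Y(u)\le\mathcal E(u).\tag{14}$$

Put $\Lambda=I-\Sigma^{-1}$. Given $X$, the vector $\Lambda^{-1}Y$ has law $\mathsf N(X,\Lambda^{-1})$. Since $\Lambda^{-1}\succeq I$, it can be generated from $X+Z'$ by adding independent noise. Take $\alpha=1/(2\kappa)$ in (13), and put $\theta=1/(6\kappa)$. By Jensen's inequality, for bounded $u\ge0$ with $\pi(u>0)\le\delta$,
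$$\mathbb E\big(\mathbb E[u\mid Y]\big)^2\le\delta^\theta\|u\|^2.\tag{15}$$

We claim that if $0\le u\le1$, $\delta=\pi(u>0)\in(0,1/2]$ and $\pi(u=1)\ge\delta/8$, then
$$\delta\le B\,\mathcal E(u),\qquad B=C\kappa(L+\ln\kappa).\tag{16}$$
Write $s=\ln(1/\delta)\ge\ln2$.

Suppose first that $\theta s\le8$. By (15),
$$\mathbb E\operatorname{Var}(u\mid Y)\ge(1-e^{-\theta s})\,\delta/8\ge c\theta s\delta.$$
Choose $t$ so that $e^{-t}$ is half of the last quantity; then $t\le s+\ln\kappa+C$. Use Theorem 2(b) when $L_Y\le L+t$, and $\operatorname{Var}(u\mid Y)\le1$ otherwise. With (14) this gives $\theta s\delta\le C(L+t)\mathcal E(u)$, and (16) follows.

Suppose next that $\theta s>8$. Call $y$ *good* if $\pi_y(u>0)\le\delta^{\theta/2}$ and $L_y\le L+s+4$. Applying (15) to $\mathbb I\{u>0\}$ and using Markov's inequality, we get
$$\mathbb P\big(u(X)>0,\ \pi_Y(u>0)>\delta^{\theta/2}\big)\le\delta^{1+\theta/2}\le\delta/32.$$
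By (14), also $\mathbb P(L_Y>L+s+4)\le\delta/32$. Thus $\mathbb P(u(X)=1,\ Y\text{ good})\ge\delta/16$. For good $y$, Theorem 2(a) yields
$$\pi_y(u=1)\le C\Big(1+\frac{2(L+s+4)}{\theta s}\Big)\mathcal E_y(u)\le C(L+\kappa)\,\mathcal E_y(u).$$
Averaging over $Y$ proves (16).

We finish by dyadic slicing (Bakry, Coulhon, Ledoux, and Saloff-Coste 1995). Let $u\ge0$ be in $L^2(\pi)$ with $\pi(u>0)\le1/2$. For $k\in\mathbb Z$ put $a_k=\pi(u\ge2^k)$ and $u_k=\min\{(2^{1-k}u-1)^+,1\}$. Either $a_k\le a_{k-1}/8$ or (16) applies to $u_k$, so
$$a_k\le a_{k-1}/8+B\,\mathcal E(u_k).$$
The slices $2^{k-1}u_k$ sum to $u$ and their increments share a sign, so $\sum_k4^{k-1}\mathcal E(u_k)\le\mathcal E(u)$. The finite sum $N=\sum_k4^ka_k\ge\|u\|^2/4$ therefore satisfies $N\le N/2+4B\mathcal E(u)$. Hence $\|u\|^2\le32B\mathcal E(u)$. Splitting a general function at its median completes the proof. □

By Proposition 1(b), the bound has optimal order in the rare-event regime $\ell\le1/\kappa$. For $x\in K$, the uniform law on $x+[0,1]^d$ has a density with respect to $\pi$ whose logarithm is bounded above by a quadratic in $x$. For fixed $\Sigma$, the sampler started from this law thus mixes in time polynomial in $\gamma$ whenever $L$ and $x$ grow polynomially.

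Theorem 3 also applies to any convex event whose recession cone has nonempty interior, provided the updates are made along a basis chosen inside that cone. The event is increasing in those coordinates, and $\kappa$ is computed in them.

## 7 CONCLUSIONS

For independent log-concave inputs conditioned on a convex increasing event, the probability of the event alone controls the relaxation time of the Gibbs sampler in sweeps. The worst case has order $\ln^2(e/\ell)$ in general and $\ln(e/\ell)$ for normal inputs, with no dependence on the dimension. For this class of events, this answers the question about the Gibbs sampler raised by (Botev, Mackinlay, and Chen 2017).

We have not treated the random-walk Metropolis sampler, and we have not optimized the absolute constants. The mixing bound from a single point contains the term $d\ln M(x)$, which is often of order $d^2$. It would be of interest to know whether this term can be made nearly linear in $d$.

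## REFERENCES

Ascolani, F., H. Lavenant, and G. Zanella. 2024. "Entropy Contraction of the Gibbs Sampler under Log-Concavity". arXiv:2410.00858.

Au, S.-K., and J. L. Beck. 2001. "Estimation of Small Failure Probabilities in High Dimensions by Subset Simulation". *Probabilistic Engineering Mechanics* 16 (4): 263–277.

Bakry, D., T. Coulhon, M. Ledoux, and L. Saloff-Coste. 1995. "Sobolev Inequalities in Disguise". *Indiana University Mathematics Journal* 44 (4): 1033–1074.

Botev, Z. I., and D. P. Kroese. 2012. "Efficient Monte Carlo Simulation via the Generalized Splitting Method". *Statistics and Computing* 22 (1): 1–16.

Botev, Z. I., D. Mackinlay, and Y.-L. Chen. 2017. "Logarithmically Efficient Estimation of the Tail of the Multivariate Normal Distribution". In *Proceedings of the 2017 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Caffarelli, L. A. 2000. "Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities". *Communications in Mathematical Physics* 214 (3): 547–563.

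Chang, F., G. Sun, and L. Yu. 2025. "Functional Inequalities and Random Walks on Increasing Subsets of the Hypercube". arXiv:2506.09852.

Chen, Yiming. 2026. "Mixing Time under Monotone Censoring". With an appendix by Y. Peres. arXiv:2609.16515.

Chen, Yongxin, S. Chewi, A. Salim, and A. Wibisono. 2022. "Improved Analysis for a Proximal Algorithm for Sampling". arXiv:2202.06386.

Ding, J., and E. Mossel. 2014. "Mixing under Monotone Censoring". *Electronic Communications in Probability* 19. arXiv:1311.5945.

Fei, Y., and R. Ferreira Pinto Jr. 2025. "On the Spectral Expansion of Monotone Subsets of the Hypercube". arXiv:2505.02685.

Ferreira Pinto Jr., R. 2024. "Directed Isoperimetry and Monotonicity Testing: A Dynamical Approach". arXiv:2404.17882.

Goel, S., R. Montenegro, and P. Tetali. 2006. "Mixing Time Bounds via the Spectral Profile". *Electronic Journal of Probability* 11: 1–26.

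Goyal, A., G. Deligiannidis, and N. Kantas. 2025. "Mixing Time Bounds for the Gibbs Sampler under Isoperimetry". arXiv:2506.22258.

Knothe, H. 1957. "Contributions to the Theory of Convex Bodies". *Michigan Mathematical Journal* 4 (1): 39–52.

Kook, Y., and S. S. Vempala. 2026. "Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run". arXiv:2608.16878.

Milman, E. 2012. "Properties of Isoperimetric, Functional and Transport-Entropy Inequalities via Concentration". *Probability Theory and Related Fields* 152: 475–507.

Prékopa, A. 1973. "On Logarithmic Concave Measures and Functions". *Acta Scientiarum Mathematicarum* 34: 335–343.
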